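# A Computational Threshold in the Spectral Norm Ball of Deep Learning Models with Smooth Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of minimizing the square loss of a wide network with tanh-like activations over a layerwise spectral norm ball of radius $\rho$ around Gaussian initialization. This minimum is the benchmark in the Restricted Strong Convexity (RSC) analysis of Banerjee, Cisneros-Velarde, Zhu and Belkin. For $n$ samples and any polynomial width $m\ge n^3$, we locate a computational threshold at $\rho\asymp\sqrt{m/n}$. First, above the threshold and at every fixed depth, it is NP-hard under randomized reductions to improve on the zero predictor by any constant fraction, even when the ball contains an almost perfect fit. This holds although RSC is satisfied throughout the ball, the Neural Tangent Kernel (NTK) condition is satisfied at initialization, and the algorithm may enlarge the ball by a constant factor. Second, below the threshold, ridge regression solves the same task. For one hidden layer and regular inputs, the predictions of the ball then form an exactly convex set, every constrained stationary point is a global minimizer, and Frank–Wolfe iterations converge to the minimum.

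## 1 Introduction

Convergence proofs for wide networks usually confine the iterates to a small neighborhood of initialization, on which the NTK stays positive definite (Du et al., 2019; Allen-Zhu et al., 2019). Banerjee et al. (2022) work on a much larger set, a ball in which each hidden weight matrix may move by up to $\rho<\sqrt m$ in *spectral* norm. They show that the predictor has a small Hessian on this ball. They also show that the loss satisfies RSC wherever the average predictor gradient is not too small. From this they derive a one-step contraction of gradient descent (GD) towards the smallest loss in the ball.

The contraction factor contains a trajectory-dependent quantity for which no quantitative bound is given. This leads to a question about the benchmark itself: *for which radii can any efficient algorithm approach the best network in the spectral norm ball?* Overparameterization makes unconstrained interpolation easy, but an interpolating network need not lie in the ball.

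We make two contributions, which together determine the critical radius up to constants.

First, we prove hardness for $C\sqrt{m/n}\le\rho\le c\sqrt m$ at every fixed depth (Section 4). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm can distinguish balls that contain a network removing 99% of the zero predictor's loss from balls in which no network removes 1%. The data are chosen before the initialization and satisfy both the RSC and the NTK conditions. If only RSC is assumed, hardness extends to radius $m^a$ for every $a>0$.

Second, we prove tractability for $\rho\le c\sqrt{m/n}$ (Section 5). At every depth, a short argument shows that training the last layer in a slightly larger ball matches the benchmark. For one hidden layer we remove this enlargement: the original nonconvex problem has no spurious stationary points, even when its optimal loss is positive. Although the spectral norm ball has flat faces, it is curved in the directions in which the network is nonlinear.

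Section 2 reviews related work and Section 3 sets up the problem. Sections 4 and 5 state the results, and Section 6 concludes. Full proofs are in the appendices.

## 2 Related Work

Hessian bounds for wide networks were developed by Liu et al. (2020). Banerjee et al. (2022) extended them to the spectral norm ball and introduced the RSC analysis, which Cisneros-Velarde et al. (2024) carried over to weight normalization. These works give no computational lower bounds. We control kernel eigenvalues by the usual Hermite method (Daniely et al., 2016; Oymak and Soltanolkotabi, 2020).

Classical hardness results for training restrict the number of neurons (Blum and Rivest, 1992; Šíma, 2002; Goel et al., 2021). The closest results to ours concern norm-regularized two-layer networks of unrestricted width. Bach (2017) discusses the hardness of adding an optimal neuron, and Wang and Pilanci (2023) show that regularized ReLU training is hard to approximate within a constant factor close to one. Furman et al. (2026) show, in a different model, that benign landscapes can coexist with hardness. To our knowledge, no earlier work proves hardness in a ball around a wide random initialization, or identifies the radius at which it begins. Our reduction starts from the theorem of Håstad (2001) and uses the sparsification of Trevisan (2001).

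Polyak (2001) proved that a smooth submersion maps small Hilbert balls to convex sets. Linear convergence of Frank–Wolfe on strongly convex sets goes back to Levitin and Polyak (1966). Section 5 adapts both ideas to the spectral norm ball, which is not strongly convex. Methods of Frank–Wolfe type on this ball include Scion and Muon with weight decay, for which Pethick et al. (2025) and Chen et al. (2025) prove convergence to stationarity. We give a regime in which stationarity implies global optimality.

## 3 Problem Setup: Training in the Spectral Norm Ball

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, forming the columns of $X$, and labels $y\in\mathbb R^n$. We use the model of Banerjee et al. (2022), with their factor $1/\sqrt d$ absorbed into the inputs:
$$
h_0=x,\qquad z_1=W_1x,\qquad z_l=\frac{W_lh_{l-1}}{\sqrt m}\ \ (2\le l\le L),\qquad h_l=\phi(z_l),\qquad f(\theta;x)=\frac{v^\top h_L}{\sqrt m}.
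$$
Here $\theta=(W_1,\dots,W_L,v)$ and every hidden layer has width $m$. Let $F(\theta)=(f(\theta;x_i))_{i\le n}$ and
$$
\mathcal L(\theta)=\tfrac1n\|F(\theta)-y\|_2^2,\qquad \mathcal L_{\rm zero}=\tfrac1n\|y\|_2^2 .
$$
A superscript $0$ denotes a value at the initialization $\theta_0$.

**Assumption 1 (Activation function).** $\phi$ is bounded and odd, and $\phi'(t)=\int\cos(\omega t)\,\nu(d\omega)$ for a probability measure $\nu$ with finite moments of all orders.

Thus $|\phi'|\le1$ and all derivatives of $\phi$ are bounded. For $\tanh$, the measure $\nu$ has density $\omega/\sinh(\pi\omega/2)$ on $(0,\infty)$. The assumption also covers $\arctan$ and the error function scaled to have slope one at zero.

**Assumption 2 (Initialization and width).** The entries of $W_1^0,\dots,W_L^0$ are independent $\mathcal N(0,\sigma_0^2)$, and $v^0$ is an independent uniform unit vector. Moreover, $d\le m$ and $n^3\le m\le n^A$ for an arbitrary fixed $A$.

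Both assumptions hold throughout. We fix $L\ge1$, $\sigma_0>0$ and a last-layer radius $\rho_1>0$. Constants may depend on these and on $\phi$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over the datasets considered.

**Definition 3.1 (Spectral norm ball).**
$$
B_{\rho,\rho_1}=\{\theta:\ \|W_l-W_l^0\|_2\le\rho\ \text{ for all } l,\quad \|v-v^0\|_2\le\rho_1\},\qquad r:=\rho/\sqrt m .
$$

Let $H_0=X$. For $l\ge1$, let $H_l$ have columns $h_l(x_i)/\sqrt m$. Set
$$
\hat K_l=(H_l^0)^\top H_l^0,\qquad \bar g(\theta)=\frac1n\sum_i\nabla_\theta f(\theta;x_i).
$$
The NTK at initialization dominates $\hat K_L$. The RSC parameter in Theorem 5.1 of Banerjee et al. (2022) has the form $c_1\|\bar g(\theta)\|_2^2-c_2/\sqrt m$. Constant lower bounds on $\lambda_{\min}(\hat K_L)$ and $\|\bar g\|_2$ therefore give the NTK and RSC conditions, respectively.

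**Definition 3.2 (Weak trainer).** Let $0<\varepsilon\le1/2$. A randomized algorithm that receives the data and $\theta_0$ is an *$\varepsilon$-weak trainer* for a family of datasets if, for each sufficiently large dataset in the family, the following implication holds with probability at least $2/3$ over $\theta_0$ and the algorithm's coins:
$$
\min_{B_{\rho,\rho_1}}\mathcal L\le\varepsilon\,\mathcal L_{\rm zero}
\quad\Longrightarrow\quad
\text{the output } \theta \text{ lies in } B_{\rho/\varepsilon,\rho_1/\varepsilon}\ \text{ and }\ \mathcal L(\theta)\le(1-\varepsilon)\mathcal L_{\rm zero}.
$$

In complexity statements, $m$ and $\rho$ are polynomial-time computable functions of $n$. All gaps below are at least inverse polynomial, so rounding to polynomially many bits does not affect the reductions.

**Definition 3.3 (Regular inputs).** The inputs are *$R$-regular* if $\|X\|_2\le R$ and $|\langle x_i,x_j\rangle|\le1-1/R$ for all $i\ne j$.

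## 4 Hardness above the Threshold

The proofs for this section are in Appendix B.

**Theorem 4.1 (Hardness at every depth).** *For every $L\ge1$ and $\varepsilon\in(0,1/2]$ there are $C_0,c_0,\lambda_0>0$ such that, if*
$$
C_0\sqrt{m/n}\le\rho\le c_0\sqrt m,
$$
*then there is no polynomial-time $\varepsilon$-weak trainer unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds on a family of datasets for which, w.h.p.,*
$$
\lambda_{\min}(\hat K_L)\ge\lambda_0\qquad\text{and}\qquad\inf_{\theta\in B_{\rho,\rho_1}}\|\bar g(\theta)\|_2^2\ge\lambda_0 .
$$

The labels in this family have size $\Theta(\rho/\sqrt m)$, which is the largest order by which the hidden layers can change a prediction. For binary labels the result takes an additive form.

**Corollary 4.1 (Optimal additive accuracy).** *Let $y\in\{\pm1\}^n$, and let $\rho$ be in the range of Theorem 4.1 for $\varepsilon=1/4$. Training only the last layer attains $\min_{B_{\rho,\rho_1}}\mathcal L$ within $C\rho/\sqrt m$, w.h.p. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains it within $c\rho/\sqrt m$ on all datasets with probability $2/3$.*

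**Remark 4.1 (RSC and geometric convergence).** Theorem 5.3 of Banerjee et al. (2022) has contraction factor $1-\frac{\alpha_t\omega_t}{\beta}(1-\gamma_t)(2-\omega_t)$, where $\gamma_t<1$ depends on the trajectory. On our instances, the ratio $\alpha_t/\beta$ of the RSC and smoothness parameters is bounded below throughout the ball. Theorem 4.1 is consistent with that one-step inequality. It shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, RSC cannot guarantee both that GD stays in the ball and that $1-\gamma_t$ is at least inverse polynomial.

**Theorem 4.2 (One hidden layer).** *Let $L=1$ and $\varepsilon\in(0,1/2]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial-time $\varepsilon$-weak trainer in either of the following settings, for suitable constants $R,C_0,c_0,\lambda_0>0$.*

*(i) $C_0\sqrt{m/n}\le\rho\le\sqrt m$, the inputs are $R$-regular, and all labels are equal.*

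*(ii) $m^a\le\rho\le c_0\sqrt m$ and $m\ge n^{2/a}$ for any fixed $a\in(0,1/2)$, and w.h.p. $\|\bar g\|_2^2\ge\lambda_0$ throughout the ball.*

*Proof sketch.* We encode a system of parity equations as data, writing each Boolean variable as a product of several fresh signs. One good assignment then yields many weight vectors with pairwise independent coordinates. Together they form a matrix of small spectral norm, so they fit in the ball.

If no assignment is good, a Fourier argument shows that changing the input weights of a neuron barely changes its correlation with the labels. Deeper networks might seem able to do better by composing nonlinearities. However, the nonlinear effects of a perturbation are concentrated on few neurons. The next Gaussian matrix spreads them out, and later layers respond to them almost linearly. ∎

## 5 Optimization Guarantees below the Threshold

The proofs for this section are in Appendix C. A simple argument shows that the order of the threshold in Theorem 4.1 is optimal.

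**Proposition 5.1 (Tractability at every depth).** *Let $\varepsilon\in(0,1/2]$ and $\rho\le c\,\varepsilon\sqrt{\lambda_0m/n}$. W.h.p., if $\lambda_{\min}(\hat K_L)\ge\lambda_0$, then*
$$
F(B_{\rho,\rho_1})\subseteq F(B_{0,(1+\varepsilon)\rho_1}).
$$
*Hence norm-constrained least squares in the last layer is an $\varepsilon$-weak trainer on any family for which this eigenvalue bound holds w.h.p.*

For one hidden layer, the problem can be solved in the original ball. Call $\theta\in B_{\rho,\rho_1}$ *stationary* if $\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle\ge0$ for every $\theta'$ in the ball. The Frank–Wolfe iteration starts at $\theta_0$ and sets
$$
s_t\in\arg\min_{s\in B_{\rho,\rho_1}}\langle\nabla\mathcal L(\theta_t),s\rangle,\qquad \theta_{t+1}=\theta_t+\gamma(s_t-\theta_t).
$$
It stops if the loss is zero. The step $\gamma\in[0,1]$ is chosen by line search, or as the better of two explicit values given in the proof.

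**Theorem 5.1 (Hidden convexity).** *Let $L=1$ and let the inputs be $R$-regular. There are $c,C>0$, depending also on $R$, such that for $0<\rho\le c\sqrt{m/n}$ the following hold w.h.p., simultaneously for all labels.*

*(i) The set $F(B_{\rho,\rho_1})\subset\mathbb R^n$ is convex.*

*(ii) Every stationary point minimizes $\mathcal L$ over $B_{\rho,\rho_1}$.*

*(iii) Let $\delta_t=\mathcal L(\theta_t)-\min_{B_{\rho,\rho_1}}\mathcal L$ and $\mu_t=\sqrt n\,\min_i|y_i-f(\theta_t;x_i)|$. The Frank–Wolfe iterates satisfy*
$$
\delta_t\le\frac{C(\delta_0+1/n)}{t+1}\qquad\text{and}\qquad\delta_{t+1}\le\big(1-c\min\{1,\mu_t\}\big)\delta_t .
$$

For example, with $\phi=\tanh$, binary labels and $\rho_1<1$, all predictions in the ball have size at most $\rho_1+o(1)$. Convergence is then geometric, at a rate independent of $n$ and $m$. Theorems 4.2(i) and 5.1 concern the same class of inputs, so a constant factor in $\rho$ separates exact convexity from hardness of weak training.

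**Remark 5.1 (Spectral and Euclidean balls).** The hard phase comes from the choice of norm. If $L=1$, the inputs are $R$-regular and $\|W_1-W_1^0\|_F\le\rho$, then $\|H_1-H_1^0\|_F\le Rr$. The proof of Proposition 5.1 then gives a weak trainer for this Frobenius ball for all $\rho\le c\,\varepsilon\sqrt m$.

## 6 Conclusions

When the last-layer kernel is bounded below, competing with the best network in the spectral norm ball is tractable up to radius of order $\sqrt{m/n}$. Beyond that radius it is hard, and RSC does not remove the hardness. The threshold for weak training is established at every fixed depth. Exact convexity below it is proved only for one hidden layer. The lower bounds are worst-case, so they leave room for guarantees in larger balls under further assumptions on the data.

## Appendix A: Preliminaries

We use Gaussian concentration, norm bounds for random matrices, and the VC uniform law in their standard forms (Vershynin, 2018). In particular, an $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$.

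Write $\mathbb E_n$ for the average over the data. For $u\in\mathbb R^m$, a scalar function $g$ and an $\mathbb R^m$-valued function $G$ on the data, set
$$
\|u\|_m=\|u\|_2/\sqrt m,\qquad \|g\|_n^2=\mathbb E_ng^2,\qquad \|G\|_{m,n}^2=\mathbb E_n\|G(x)\|_m^2 .
$$

Put $A_1=W_1^0$ and $\Delta_1=W_1-W_1^0$. For $l\ge2$, put $A_l=W_l^0/\sqrt m$ and $\Delta_l=(W_l-W_l^0)/\sqrt m$. Equip the input space with the Euclidean norm and the hidden layers with $\|\cdot\|_m$. Then $\|\Delta_l\|\le r$ in the ball, and w.h.p. $\|A_l\|\le C$. The differences $\zeta_l=z_l-z_l^0$ and $e_l=h_l-h_l^0$ satisfy
$$
\zeta_l=\Delta_lh_{l-1}+A_le_{l-1},\qquad \|e_l(x)\|_m\le\|\zeta_l(x)\|_m\le Cr. \tag{1}
$$
The bound follows by induction from $e_0=0$, since $\phi$ is bounded and 1-Lipschitz.

**Lemma A.1 (Kernels).** *Let $\circ p$ denote the entrywise $p$-th power. For $1\le l\le L$, w.h.p.,*
$$
\|\hat K_l-K_l\|_2=o(1),\qquad K_l=\sum_{p\text{ odd}}a_{l,p}(X^\top X)^{\circ p},
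$$
*where the $a_{l,p}$ are positive, summable and independent of the data. For $w\sim\mathcal N(0,\sigma_0^2I)$ and each even $p\ge2$, the covariance of $\phi'(X^\top w)$ dominates a positive, data-independent multiple of $(X^\top X)^{\circ p}$.*

*Proof.* Let $g$ be standard normal and $\sigma>0$. For odd $p$, the $p$-th Hermite coefficient of $\phi(\sigma\,\cdot)$ is a positive multiple of
$$
\mathbb E\,\phi^{(p)}(\sigma g)=\pm\int\omega^{p-1}e^{-\sigma^2\omega^2/2}\,\nu(d\omega).
$$
So is the $(p-1)$-th coefficient of $\phi'(\sigma\,\cdot)$. The integral is nonzero, because boundedness of $\phi$ prevents $\nu$ from being concentrated at zero. The even coefficients of $\phi$ vanish. Hermite expansion gives the covariance claim, and iterating it over the layers gives the stated form of the infinite-width kernel $K_l$.

By Gaussian interpolation, $\mathbb E\,\phi(g)\phi(g')$ is Lipschitz in the covariance of $(g,g')$. Hoeffding's inequality, applied conditionally at each layer, therefore bounds all entries of $\hat K_l-K_l$ by $C\sqrt{\log m/m}$, w.h.p. Finally, $n\sqrt{\log m/m}=o(1)$. ∎

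## Appendix B: Hardness

Here $c,C$ do not depend on the parameters $\eta,D,\tau$ introduced below. Constants $c_*,C_*$ may depend on them.

### B.1 Parity systems

A parity system is a list of three-element sets $T\subset[N]$ with signs $\varsigma_T$. Let
$$
P(u)=\operatorname{avg}_T\ \varsigma_T\prod_{a\in T}u_a .
$$
Since $P$ is multilinear and odd,
$$
\operatorname{val}:=\max_{\{\pm1\}^N}P=\max_{[-1,1]^N}|P| .
$$
Call a system *good* if $\operatorname{val}\ge1-\eta$ and *bad* if $\operatorname{val}\le\eta$. Håstad (2001) proved that distinguishing these cases is NP-hard for every fixed $\eta\in(0,1/2)$.

**Lemma B.1 (Sparsification, after Trevisan, 2001).** *Under randomized reductions with success probability $0.9$, the problem remains hard when the triples are distinct and each variable occurs at most $D=D(\eta)$ times.*

*Proof.* Start from an instance with parameter $\eta/2$ and $M$ equations. Replace a variable occurring $d_a$ times by $Md_a$ copies, giving $3M^2$ variables. With $\Lambda=\lceil100/\eta^2\rceil$, sample $\Lambda M^2$ equations independently. Each is obtained by choosing an original equation and then a uniform copy of each of its variables.

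For a fixed assignment to the copies, the new polynomial has expectation equal to the old polynomial evaluated at the averages over copies. By Hoeffding's inequality and a union bound, the deviation is at most $\eta/4$ for all assignments, with probability $1-o(1)$.

Delete every equation that meets at least $D$ others or has the same triple as another. A given equation is deleted with probability at most $3\Lambda/D+\Lambda/M^2$. For large $D$ and $M$, at most a fraction $\eta/8$ is deleted with probability $0.95$. This changes the polynomial by at most $\eta/4$. ∎

### B.2 The data

Discard unused variables. Fix an odd $q\ge3$ and put $k=3q$. We take $q=3$ except in Theorem 4.2(ii). Give each variable a block of $q$ coordinates in $\mathbb R^{qN}$, and let $I_T$ be the union of the three blocks of $T$.

For every $T$ and each of the $2^k$ vectors $s\in\{0,\pm1\}^{qN}$ with support $I_T$, create one sample:
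$$
\xi=\frac{s}{\sqrt k},\qquad x=\big(\sqrt{1-\tau^2},\ \tau\xi\big),\qquad \chi=\varsigma_T\prod_{i\in I_T}s_i,\qquad y=Y\chi .
$$
Here $\tau\in(0,1]$ and $Y=c_Y\tau r$, where $c_Y\le1$ is fixed in Lemma B.3. Then $d\le n$ and $\mathcal L_{\rm zero}=Y^2$. Let $\Xi$ have columns $\xi$.

"Affine" and "linear" will refer to functions of $\xi$. We have $\mathbb E_n\xi=0$, and $\chi$ is orthogonal to every affine function under $\mathbb E_n$.

**Lemma B.2 (Kernel bounds).** *Let $q=3$ and fix $\tau$. The following hold w.h.p.*

*(i) If $\sum_i\lambda_i=0$, then $\lambda^\top\hat K_l\lambda\le C_*\|\lambda\|_2^2$ for $0\le l\le L$. In particular, $\|\mathbb E_n\chi h_L^0\|_m\le C_*/\sqrt n$.*

*(ii) If $\tau<1$, then $\hat K_l\succeq c_*I$ and $\hat K_l\succeq c\tau^2\,\Xi^\top\Xi$ for $1\le l\le L$.*

*Proof.* For two samples put $t=\langle\xi,\xi'\rangle$, so that $\langle x,x'\rangle=1-\tau^2+\tau^2t$. Each sample has $t\ne0$ with at most $3D2^k$ samples, and $t\le7/9$ for distinct samples. Thus $K_l$, and also $\hat K_0=X^\top X$, is a constant matrix plus a matrix with boundedly many bounded entries per row. Lemma A.1 now gives (i).

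If $\tau<1$, the entries of $K_l$ are given by a power series in $t$ whose coefficients are all positive. By the Schur product theorem, for each $p$, the matrix $K_l$ dominates a positive multiple of the matrix with entries $t((1+t)/2)^p$. That matrix has unit diagonal and off-diagonal absolute row sums at most $3D2^k(8/9)^p$. Taking $p$ large gives $K_l\succeq c_*I$. Lemma A.1 then gives $\hat K_l\succeq K_l/2$. Finally,
$$
K_l\succeq a_{l,1}X^\top X\succeq a_{l,1}\tau^2\,\Xi^\top\Xi .\qquad∎
$$

### B.3 Good systems

**Lemma B.3 (An almost perfect fit).** *Suppose that $\rho\le\sqrt m$, that $\tau^2\rho^2/n\to\infty$, and that w.h.p. $\hat K_{L-1}\succeq c\tau^2\Xi^\top\Xi$. There is $c_Y>0$, independent of $\eta,D,\tau$, such that for a good system, w.h.p.,*
$$
\min_{B_{\rho,\rho_1}}\mathcal L\le(2\eta+o(1))Y^2 .
$$

The kernel hypothesis is automatic when $L=1$.

*Proof.* **Step 1: a random neuron pair.** Choose $u\in\{\pm1\}^N$ with $P(u)\ge1-\eta$, and put $b_T=\varsigma_T\prod_{a\in T}u_a$. Let $\omega\in\{\pm1\}^{qN}$ have independent blocks, with block $a$ uniform subject to its product being $u_a$.

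On the cube $\{\pm1\}^k$, expand
$$
\phi\Big(t\sum_i\epsilon_i\Big)=\sum_{J\subseteq[k]}c_{|J|}(t)\prod_{i\in J}\epsilon_i .
$$
Oddness gives $c_p=0$ for even $p$. For odd $p$, Taylor's theorem gives $c_p(t)=\phi^{(p)}(0)t^p+O(t^{p+1})$, and $\phi^{(p)}(0)=\pm\int\omega^{p-1}d\nu\ne0$.

Substitute $\epsilon_i=\omega_is_i$. Only sets $J$ that are unions of blocks have nonzero expectation, so
$$
\mathbb E_\omega\,\phi(t\langle\omega,s\rangle)=c_q(t)\,\Sigma+c_k(t)\,b_T\chi,
$$
where $\Sigma$ does not depend on $t$. Fix a small $t>0$ and set
$$
\beta=c_q(t)/c_q(2t),\qquad b=c_k(t)-\beta c_k(2t).
$$
As $t\to0$, we have $b\sim\phi^{(k)}(0)t^k(1-2^{k-q})$, so $b\ne0$. The bounded function $\psi(z)=(\phi(tz)-\beta\phi(2tz))/b$ satisfies
$$
\mathbb E_\omega\,\psi(\langle\omega,s\rangle)=b_T\chi .
$$

**Step 2: sampling.** Let $S=\lfloor c_1\tau^2\rho^2\rfloor$ for a small constant $c_1$, so that $n\le S\le m/2$. Draw $S$ independent copies $\omega^{(j)}$ as the rows of a matrix $\Omega$. Its columns split into $q$ groups, each of which forms an $S\times N$ matrix of independent signs. Hence $\mathbb E\|\Omega\|_2\le C\sqrt S$. By Markov's inequality, we may fix a realization with
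$$
\|\Omega\|_2\le C\sqrt S,\qquad \Big\|\frac1S\sum_j\psi(\langle\omega^{(j)},s\rangle)-b_T\chi\Big\|_n^2\le\frac CS .
$$

**Step 3: embedding in the ball.** The kernel hypothesis gives a matrix $M$ with $MH_{L-1}^0=\Xi$ and $\|M\|_2\le C/\tau$. Let $\mathsf P$ project onto the column space of $H_{L-1}^0$, and let $G$ consist of the first $2S$ rows of $W_L^0$. Add to these rows the matrix
$$
-G\mathsf P+t\sqrt k\begin{pmatrix}\Omega\\2\Omega\end{pmatrix}M,
$$
and leave all other hidden weights unchanged. The projection $\mathsf P$ has rank at most $n$ and is independent of $G$. Thus, w.h.p., the change has norm at most $C\sqrt S/\tau$, which is at most $\rho$ for small $c_1$. On the data, the modified neurons have preactivations $t\langle\omega^{(j)},s\rangle$ and $2t\langle\omega^{(j)},s\rangle$.

Add $Y\sqrt m/(bS)$ to the first $S$ entries of $v^0$, and $-\beta$ times this number to the next $S$ entries. The change has norm at most $CY\sqrt{m/S}$, which is at most $\rho_1$ for small $c_Y$. The resulting network outputs
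$$
\frac YS\sum_j\psi(\langle\omega^{(j)},s\rangle)+\frac{(v^0)^\top h_L}{\sqrt m}.
$$
The hidden weights are independent of $v^0$, so the last term has expected square at most $C/m=o(Y^2)$. Hence $\|f-Yb_T\chi\|_n=o(Y)$ w.h.p. Since $b_T=-1$ for at most a fraction $\eta/2$ of the equations, the claim follows. ∎

### B.4 Bad systems: one neuron

**Lemma B.4 (Small change in correlation).** *For a bad system, every affine $g$ and every linear $\ell$ satisfy*
$$
\big|\mathbb E_n\,\chi\,[\phi(g+\ell)-\phi(g)]\big|\le2\sqrt\eta\,\|\ell\|_n .
$$

*Proof.* Write $g=b+\langle w,\xi\rangle$. Averaging over $s$ gives
$$
\mathbb E_n\,\chi e^{\mathrm ig}=e^{\mathrm ib}\,\mathrm i^kP(u),\qquad u_a=\prod_{i\in\text{block }a}\sin(w_i/\sqrt k)\in[-1,1].
$$
Thus $|\mathbb E_n\chi e^{\mathrm ig}|\le\eta$ for every affine $g$. Apply this to $g$ and to $g+t\ell$, and use $|e^{\mathrm it\ell}-1-\mathrm it\ell|\le t^2\ell^2/2$. We get
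$$
|\mathbb E_n\,\chi\ell e^{\mathrm ig}|\le\inf_{t>0}\Big(\frac{2\eta}t+\frac t2\|\ell\|_n^2\Big)=2\sqrt\eta\,\|\ell\|_n .
$$
Replacing $g$ by $\omega g$ and integrating against $\nu$ gives the same bound for $\mathbb E_n\,\chi\ell\,\phi'(g)$. Integrating along the segment from $g$ to $g+\ell$ finishes the proof. ∎

### B.5 Bad systems: all depths

In this subsection $q=3$ and $\tau$ is a sufficiently small constant. For a function $G$ on the data, let $\bar G=\mathbb E_nG$ and $G^\circ=G-\bar G$. Let $G^\perp$ be its component orthogonal to the affine functions. These operations act coordinatewise and commute with the weight matrices. Also,
$$
\|\mathbb E_n\chi G\|_m\le\|G^\perp\|_{m,n}\le\|G^\circ\|_{m,n}.
$$

For $b\in\mathbb R^m$ and $1\le i<l$, define
$$
U_l(b)=\phi(z_l^0+b)-\phi(z_l^0),\qquad D_l=\operatorname{diag}\phi'(\bar z_l^0),\qquad \Pi_{l,i}=A_lD_{l-1}A_{l-1}\cdots D_{i+1}A_{i+1},
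$$
with $\Pi_{l,l-1}=A_l$. Call a diagonal matrix *small* if its entries are bounded by $2$ in absolute value and its diagonal has $\|\cdot\|_m$-norm at most $C_1\tau$. Here $C_1$ is a sufficiently large constant independent of $\tau$.

**Lemma B.5 (Initialization).** *W.h.p., for all layers, all $b$, and all small $E,E'$,*
$$
\|(h_l^0)^\perp\|_{m,n}\le C\tau^2,\qquad \|U_l(b)^\circ\|_{m,n}\le C\tau\|b\|_m,\qquad \|U_l(b)^\perp\|_{m,n}\le C\tau^2\|b\|_m, \tag{2}
$$
$$
\|E\,\Pi_{l,i}\,E'\|_2\le C\tau^{1/3}. \tag{3}
$$

*Proof.* The inputs have diameter at most $2\tau$. Hence $\|(z_l^0)^\circ(x)\|_m$ and $\|(h_l^0)^\circ(x)\|_m$ are at most $C\tau$ at every sample. We show by induction on $l$ that every neuron $z=z^0_{l,j}$ satisfies
$$
(\mathbb E_n|z^\circ|^4)^{1/4}\le C\tau,\qquad \|z^\perp\|_n\le C\tau^2. \tag{4}
$$

First, (4) implies (2) at the same layer. Indeed, if $|\psi'|,|\psi''|\le\beta$, then Taylor expansion at $\bar z$ gives
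$$
\|\psi(z)^\circ\|_n\le C\beta\tau,\qquad \|\psi(z)^\perp\|_n\le C\beta\tau^2.
$$
Apply this with $\psi=\phi$, and with $\psi=\phi(\cdot+b_j)-\phi$, for which $\beta\le C|b_j|$.

To prove (4), condition on the preceding layers. Then $z$ is Gaussian with covariance $\sigma_0^2\hat K_{l-1}$. The first quantity in (4) has mean at most $C\tau$. The second vanishes for $l=1$, and otherwise has mean at most $\sigma_0\|(h_{l-1}^0)^\perp\|_{m,n}\le C\tau^2$. By Lemma B.2(i), both quantities are $C_*n^{-1/4}$-Lipschitz functions of a standard Gaussian vector. Each exceeds its mean by $\tau^2$ with probability at most $e^{-c_*\sqrt n}$. A union bound over the polynomially many neurons proves (4).

For (3), write $\Pi_{l,i}=A_lM$, where $M$ is independent of $A_l$ and $\|M\|_2\le C$. The Gaussian norm bound, with a union bound over row and column sets, shows that all submatrices of $\Pi_{l,i}$ with at most $C_1^2\tau m$ rows and columns have norm at most $C\sqrt{\tau\log(1/\tau)}$. A small matrix has at most $C_1^2\tau m$ entries exceeding $\sqrt\tau$ in absolute value. Splitting $E$ and $E'$ at this level gives
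$$
\|E\,\Pi_{l,i}\,E'\|_2\le C\sqrt\tau+C\sqrt{\tau\log(1/\tau)}\le C\tau^{1/3}.\qquad∎
$$

**Lemma B.6 (Small correlation throughout the ball).** *For a bad system and $r\le\tau$, w.h.p. every network in the ball satisfies*
$$
\|\mathbb E_n\chi h_L\|_m\le C(\sqrt\eta+\tau^{1/3})\,\tau r+C_*/\sqrt n .
$$

*Proof.* All $O(\cdot)$ terms are measured in $\|\cdot\|_{m,n}$.

**Step 1: size of the nonconstant parts.** By the mean value theorem,
$$
e_l=U_l(\bar\zeta_l)+(D_l+E_l)\zeta_l^\circ, \tag{5}
$$
where $E_l(x)$ is diagonal and $\|D_l+E_l(x)\|_2\le1$. By (1) and $r\le\tau$, the intermediate arguments of $\phi'$ lie within $C\tau$ of $\bar z_l^0$ in $\|\cdot\|_m$. So $E_l(x)$ is small for every sample.

We have $\|\zeta_1^\circ\|_{m,n}\le\tau r$. Induction using (1), (2) and (5) gives
$$
\|\zeta_l^\circ\|_{m,n}+\|e_l^\circ\|_{m,n}\le C\tau r .
$$
It follows that $\|h_l^\perp\|_{m,n}\le C\tau^2$. Therefore
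$$
\zeta_l=\text{affine}+A_le_{l-1}+O(\tau^2r). \tag{6}
$$

**Step 2: the nonlinear part.** Define $p_1=0$ and $p_{l+1}=A_{l+1}(D_lp_l+E_l\zeta_l^\circ)$. Equivalently,
$$
p_l=\sum_{i<l}\Pi_{l,i}E_i\zeta_i^\circ .
$$
Then $\|p_l\|_{m,n}\le C\tau r$, and $\|p_l(x)\|_m\le Cr$ at every sample. Since $\zeta_1$ is affine, induction using (2), (5) and (6) gives
$$
\zeta_l=b+\ell+p_l+O(\tau^2r), \tag{7}
$$
where $b$ is a constant vector and $\ell$ is linear, both depending on $l$. Taking means and centered parts in (7) shows that $\|b\|_m\le Cr$ and $\|\ell\|_{m,n}\le C\tau r$.

**Step 3: the next activation acts almost linearly on $p_l$.** Again by the mean value theorem,
$$
\phi(z_l)=\phi(z_l-p_l)+(D_l+E_l')p_l,
$$
with $E'_l(x)$ small. By (3) and the formula for $p_l$, we have $E_l'p_l=O(\tau^{4/3}r)$. Combining this with (7),
$$
e_l=U_l(b)+\big[\phi(z_l^0+b+\ell)-\phi(z_l^0+b)\big]+D_lp_l+O(\tau^{4/3}r). \tag{8}
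$$

**Step 4: correlation with $\chi$.** By (2), the first term of (8) has correlation $O(\tau^2r)$ with $\chi$.

In coordinate $j$ of the bracket, replace $z_{l,j}^0$ by its affine projection. By (4), this changes the correlation by at most
$$
C\,\mathbb E_n|\ell_j|\,|(z_{l,j}^0)^\perp|\le C\tau^2\|\ell_j\|_n .
$$
Lemma B.4 then applies. The bracket thus contributes at most $C(\sqrt\eta+\tau^2)\tau r$.

Finally, $D_l$ does not depend on the sample, and (6) and (7) give
$$
\mathbb E_n\chi p_l=A_l\,\mathbb E_n\chi e_{l-1}+O(\tau^2r).
$$
Altogether,
$$
\|\mathbb E_n\chi e_l\|_m\le C\|\mathbb E_n\chi e_{l-1}\|_m+C(\sqrt\eta+\tau^{1/3})\tau r .
$$
Iterate from $e_0=0$ and add the bound for $h_L^0$ from Lemma B.2(i). ∎

### B.6 Proofs of the main statements

*Proof of Theorem 4.1.* Put $c_0=\varepsilon\tau$, so that Lemma B.6 applies to the enlarged ball. For a bad system, w.h.p. every $\theta\in B_{\rho/\varepsilon,\rho_1/\varepsilon}$ satisfies
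$$
|\mathbb E_n\chi f|\le\Big(1+\frac{\rho_1}\varepsilon\Big)\Big[C(\sqrt\eta+\tau^{1/3})\frac{\tau r}\varepsilon+\frac{C_*}{\sqrt n}\Big].
$$
Recall that $Y=c_Y\tau r$ and $r\ge C_0/\sqrt n$. Choose $\eta\le\varepsilon/3$ and $\tau$ small, and then $C_0$ large, so that
$$
|\mathbb E_n\chi f|\le\varepsilon Y/4. \tag{9}
$$
Throughout the enlarged ball we then have
$$
\mathcal L\ge Y^2-2Y|\mathbb E_n\chi f|\ge(1-\varepsilon/2)Y^2.
$$

For a good system, $\rho^2\ge C_0^2n^2$, so Lemmas B.2 and B.3 give $\min_{B_{\rho,\rho_1}}\mathcal L\le\varepsilon Y^2$ w.h.p.

Given an instance of Håstad's problem, sparsify it, build the data, draw $\theta_0$, and run the trainer. Accept if the output lies in the enlarged ball and has loss at most $(1-\varepsilon)Y^2$. Good instances are accepted with probability at least $0.6-o(1)$, and bad ones with probability at most $0.1+o(1)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

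The eigenvalue bound is Lemma B.2(ii). The last-layer block of $\bar g$ is $\bar h_L/\sqrt m$. By (1) and Lemma A.1, for small $\tau$,
$$
\|\bar g(\theta)\|_2\ge\|\bar h_L\|_m\ge\|h_L^0(x_1)\|_m-C(\tau+r)\ge c. \tag{10}
$$
This completes the proof. ∎

*Proof of Corollary 4.1.* Predictions in the ball are bounded. By (1), resetting the hidden layers to their initial values changes each prediction by at most $Cr$. This proves the upper bound.

For the lower bound, use the same inputs with labels $\chi$, and take $\varepsilon=1/4$. For a good system, some network in the ball has $\|f-Y\chi\|_n\le Y/2$. Its loss is at most $(1-Y/2)^2\le1-Y/2$. For a bad system, (9) shows that every loss is at least $1-Y/8$. The gap is a constant multiple of $r$. ∎

*Proof of Theorem 4.2.* In both settings Lemma B.3 handles good systems. It remains to prove (9) for bad systems and to check the stated properties of the data.

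(i) Take $q=3$ and $\tau=1$. Every coordinate of $\zeta_1$ is then linear. On the enlarged ball, Lemmas B.2(i) and B.4 give
$$
\|\mathbb E_n\chi h_1\|_m\le2\sqrt\eta\,r/\varepsilon+C_*/\sqrt n .
$$
This yields (9) for small $\eta$ and large $C_0$.

The map $x\mapsto-x$ changes the signs of both $\chi$ and $f$. Keeping only the samples with $\chi=1$ therefore halves $n$ and leaves the function $\mathcal L$ unchanged. All remaining labels equal $Y$. The remaining inputs satisfy $\|X\|_2^2\le2^9D$ and $|\langle x_i,x_j\rangle|\le7/9$ for $i\ne j$, so they are $R$-regular for a constant $R$.

(ii) Take $\tau=m^{-a/2}$ and choose $q$ with $k\ge1+1/a$. Then $\tau^2\rho^2\ge m^a\ge n^2$, as Lemma B.3 requires. On the enlarged ball, write
$$
z_{1,j}=b_j+\tau\langle w_j^0,\xi\rangle+\ell_j,
$$
where $w_j^0$ omits the first coordinate and $\ell$ is linear with $\|\ell\|_{m,n}\le\tau r/\varepsilon$. Averaging against $\prod_is_i$ takes a mixed difference of order $k$, so
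$$
\sup_b\big|\mathbb E_n\,\chi\,\phi(b+\tau\langle w_j^0,\xi\rangle)\big|\le C\tau^k\operatorname{avg}_T\prod_{i\in I_T}|w_{j,i}^0| .
$$
The right side has second moment at most $C\tau^{2k}$. By Markov's inequality and Lemma B.4, w.h.p.,
$$
\|\mathbb E_n\chi h_1\|_m\le2\sqrt\eta\,\tau r/\varepsilon+m^{a/2}\tau^k .
$$
The last term is at most $\tau m^{(a-1)/2}=o(\tau r)$. This gives (9) for small $\eta$. The bound (10) holds as before when $c_0$ is small. ∎

## Appendix C: Optimization Guarantees

### C.1 Proof of Proposition 5.1

By (1), $\|H_L-H_L^0\|_F\le Cr\sqrt n$. For $\theta$ in the ball, put
$$
u=H_L^0\hat K_L^{-1}(H_L-H_L^0)^\top v .
$$
Then $F(\theta)=H_L^\top v=(H_L^0)^\top(v+u)$, and
$$
\|u\|_2\le C(1+\rho_1)\,r\sqrt{n/\lambda_0}\le\varepsilon\rho_1 .
$$
This proves the inclusion. The claim about weak training follows because $1+\varepsilon\le1/\varepsilon$ and $\varepsilon\le1-\varepsilon$. ∎

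### C.2 Nondegeneracy

From now on $L=1$, constants may depend on $R$, and $r\sqrt n$ is at most a sufficiently small constant. Write $W=W_1$, $H=\phi(WX)/\sqrt m$ and $B=B_{\rho,\rho_1}$. Let $V$ be the convex hull of the vectors
$$
v^0+\rho_1\frac{H\lambda}{\|H\lambda\|_2},
$$
taken over all $W$ with $\|W-W^0\|_2\le\rho$ and all $\lambda$ with $H\lambda\ne0$. By the symmetry $\lambda\mapsto-\lambda$, we have $v^0\in V$.

**Lemma C.1.** *W.h.p., for all such $W$ and all $v\in V$, the matrix $\Gamma=\operatorname{diag}(v)\,\phi'(WX)$ satisfies*
$$
cI\preceq H^\top H\preceq CI,\qquad \|v\|_\infty\le C\sqrt{n/m},\qquad \Gamma^\top\Gamma\succeq cI .
$$

*Proof.* For $p\ge2$, the off-diagonal absolute row sums of $(X^\top X)^{\circ p}$ are at most $R^2(1-1/R)^{p-2}$. So this matrix dominates $I/2$ for all large $p$. By Schur's inequality its norm is at most $R^2$ for every $p\ge1$. The first claim follows from Lemma A.1 and $\|H-H^0\|_F\le r\sqrt n$.

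Each generator of $V$ therefore has the form $v^0+H\mu$ with $\|\mu\|_2\le C$. The rows of $H$ have norm at most $C\sqrt{n/m}$, and w.h.p. $\|v^0\|_\infty\le\sqrt{n/m}$. This proves the second claim. It also shows that every $v\in V$ lies within $Cr\sqrt n$ of some vector $v^0+H^0\mu$.

For the third claim we use the small-ball method (Koltchinskii and Mendelson, 2015). Write $v^0=g/\|g\|_2$ with $g$ standard Gaussian. For a unit vector $\lambda$ and any $\mu$, put
$$
Z_j=\langle\phi'(X^\top w_j^0),\lambda\rangle,\qquad Z_j'=g_j+\langle\phi(X^\top w_j^0),\mu\rangle .
$$
By Lemma A.1, $Z_j$ has variance at least $c$. It is also a $C$-Lipschitz function of $w_j^0$. Gaussian concentration gives $\mathbb EZ_j^4\le C(\mathbb EZ_j^2)^2$, so the Paley–Zygmund inequality applies. Given $w_j^0$, the event $|Z_j'|\ge1$ has probability at least $\mathbb P(|g_j|\ge1)$. Thus there are constants $c_2,p_0>0$ with
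$$
\mathbb P\big(|Z_j|\ge c_2,\ |Z_j'|\ge1\big)\ge2p_0 .
$$
As $(\lambda,\mu)$ varies, these events form a class of VC dimension $O(n)$. Hence w.h.p., for every $(\lambda,\mu)$, at least $p_0m$ neurons satisfy both inequalities.

Choose $\mu$ to approximate $v$ as above. Replace $Z_j$ by $\langle\phi'(X^\top w_j),\lambda\rangle$ and $Z_j'$ by $\sqrt m\,v_j$. These changes have mean square at most $Cr^2n+o(1)$ over $j$. By Markov's inequality, at least $p_0m/2$ neurons still satisfy both inequalities with halved constants. Therefore $\|\Gamma\lambda\|_2^2\ge p_0c_2^2/32$. ∎

### C.3 Curvature of the ball

**Lemma C.2.** *Let $U$ maximize $\langle G,U\rangle$ subject to $\|U\|_2\le1$. For every $U'$ with $\|U'\|_2\le1$,*
$$
\langle G,U-U'\rangle\ge\tfrac12\operatorname{tr}\big[(U-U')(G^\top G)^{1/2}(U-U')^\top\big].
$$

*Proof.* Take a singular value decomposition $G=\sum_p\sigma_pa_pb_p^\top$ with $\sigma_p>0$. Optimality forces $Ub_p=a_p$. Since $\|U'b_p\|_2\le1$,
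$$
\|a_p-U'b_p\|_2^2\le2(1-a_p^\top U'b_p).
$$
Multiply by $\sigma_p/2$ and sum over $p$. ∎

**Lemma C.3 (Curvature dominates nonlinearity).** *On the event of Lemma C.1, let $\theta=(W,v)\in B$ with $v\in V$. Let $\lambda\ne0$, put $\Psi=\langle\lambda,F\rangle$, and let $s$ maximize $\langle\nabla\Psi(\theta),\cdot\rangle$ over $B$. For suitable constants $C_2,\kappa>0$, the quadratic form*
$$
Q(E,u)=C_2\frac{\sqrt n}m\sum_i|\lambda_i|\,\|Ex_i\|_2^2+\kappa\|\lambda\|_2\|u\|_2^2
$$
*satisfies, for every $\theta'\in B$,*
$$
|\Psi(\theta')-\Psi(\theta)-\langle\nabla\Psi(\theta),\theta'-\theta\rangle|\le Q(\theta'-\theta), \tag{11}
$$
$$
Q(s-\theta')\le\tfrac14\langle\nabla\Psi(\theta),s-\theta'\rangle. \tag{12}
$$

*Proof.* For an increment $(E,u)$, the Taylor remainder of $f(\cdot\,;x_i)$ at $\theta$ is at most
$$
\frac{C\|v\|_\infty}{\sqrt m}\|Ex_i\|_2^2+\frac{\|u\|_2\|Ex_i\|_2}{\sqrt m}
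\le\Big(C+\frac1\kappa\Big)\frac{\sqrt n}m\|Ex_i\|_2^2+\frac\kappa{\sqrt n}\|u\|_2^2 .
$$
Sum with weights $|\lambda_i|$ and use $\|\lambda\|_1\le\sqrt n\|\lambda\|_2$. This proves (11) with $C_2=C+1/\kappa$.

Let $\Lambda=\operatorname{diag}(\lambda)$. Then $\nabla_v\Psi=H\lambda$ and $G:=\nabla_W\Psi=\Gamma\Lambda X^\top/\sqrt m$. By Lemma C.1 and $X^\top X\preceq R^2I$,
$$
G^\top G\succeq\frac cmX\Lambda^2X^\top\succeq\frac c{mR^2}\big(X|\Lambda|X^\top\big)^2 .
$$
The square root is operator monotone, so $(G^\top G)^{1/2}\succeq c\,m^{-1/2}X|\Lambda|X^\top$.

Write $s-\theta'=(E,u)$. Apply Lemma C.2 to the two layers separately, treating $v$ as a matrix with one column. This gives
$$
\langle\nabla\Psi(\theta),s-\theta'\rangle\ge\frac c{\rho\sqrt m}\sum_i|\lambda_i|\,\|Ex_i\|_2^2+\frac c{\rho_1}\|\lambda\|_2\|u\|_2^2 .
$$
Choose $\kappa=c/(4\rho_1)$. Then (12) holds whenever $\rho\le\frac c{4C_2}\sqrt{m/n}$. ∎

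### C.4 Proof of Theorem 5.1

Let $\theta\in B$ have $v\in V$ and positive loss. Take $\lambda=\frac2n(y-F(\theta))$, so that $\nabla\Psi(\theta)=-\nabla\mathcal L(\theta)$ and
$$
\mathcal L(\theta')=\mathcal L(\theta)-\big[\Psi(\theta')-\Psi(\theta)\big]+\tfrac1n\|F(\theta')-F(\theta)\|_2^2. \tag{13}
$$
For $\theta'\in B$, put $\mathcal G=\langle\nabla\Psi(\theta),s-\theta\rangle$ and $\mathcal G'=\langle\nabla\Psi(\theta),s-\theta'\rangle$. Both are nonnegative. Since $Q(\theta'-\theta)\le2Q(s-\theta)+2Q(s-\theta')$, equations (11)–(13) give
$$
\mathcal L(\theta)-\mathcal L(\theta')\le\Psi(\theta')-\Psi(\theta)\le\mathcal G-\mathcal G'+\tfrac12(\mathcal G+\mathcal G')\le\tfrac32\mathcal G. \tag{14}
$$

*Part (ii).* A point of zero loss is optimal. At any other stationary point, $H\lambda\ne0$, so stationarity forces $v=v^0+\rho_1H\lambda/\|H\lambda\|_2\in V$. It also forces $\mathcal G=0$. Now apply (14).

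*Part (i).* Take any $y\notin F(B)$ as the label vector, and let $\theta$ minimize the loss over the compact set $B$. Then $\theta$ is stationary. By (14), $F(\theta)$ maximizes $\langle y-F(\theta),\cdot\rangle$ over $F(B)$, while this functional is strictly larger at $y$. So every point outside $F(B)$ is separated from it by a hyperplane, and $F(B)$ is convex.

*Part (iii).* By the definition of $V$, all iterates have $v_t\in V$. Write $s_t-\theta_t=(E,u)$ and
$$
N_t=\|u\|_2^2+\|EX\|_F^2/m\le C .
$$
Let $\theta'=\theta_t+\gamma(s_t-\theta_t)$, with last layer $v'$ and feature matrix $H'$. The identity
$$
F(\theta')-F(\theta_t)=\gamma H^\top u+(H'-H)^\top v'
$$
gives $\|F(\theta')-F(\theta_t)\|_2^2\le C\gamma^2N_t$. By (11)–(14),
$$
\mathcal L(\theta')\le\mathcal L(\theta_t)-\tfrac34\gamma\mathcal G+C\gamma^2N_t/n,\qquad \mathcal G\ge\tfrac23\delta_t. \tag{15}
$$

The choice $\gamma=4/(t+4)$ gives
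$$
\delta_{t+1}\le\frac{t+2}{t+4}\,\delta_t+\frac{C}{n(t+4)^2}.
$$
By induction, $\delta_t\le\max\{4\delta_0,C/n\}/(t+4)$, which is the first bound.

For the second bound, note that $|\lambda_i|\ge2\mu_tn^{-3/2}$ for every $i$. Hence (12) gives
$$
\mathcal G\ge4Q(E,u)\ge c\,\mu_tN_t/n .
$$
Take $\gamma=c'\min\{1,\mu_t\}$ with $c'$ small. By (15), the loss decreases by at least $\gamma\mathcal G/2\ge\gamma\delta_t/3$. Line search, or taking the better of the two steps, achieves both bounds. ∎
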